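# How Much Momentum Can the Comparison Step Tolerate? Sharp Thresholds and a Scaling Identity for Accelerated Block Proximal Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated block proximal linear framework ABPL⁺ of Yang and Min accepts an extrapolated sweep whenever it beats the plain sweep. This comparison was designed to make the momentum independent of the step size. We ask how much momentum it tolerates if the iterates are to converge. For one block and step size $1/(\gamma L)$, the exact threshold is $1/\big(1+\sqrt{(\gamma+1)/(\gamma-1)}\big)$, and it is $1/2$ for quadratic losses. For two blocks there is no positive threshold. The original global convergence theorem therefore fails as stated. Our main result is that the restriction disappears for sparse least squares, because of a scaling identity that holds on every cone. With one block and any finite union of polyhedral cones as the feasible set, the iterates of a coercive least squares problem converge linearly for every momentum cap below one and every step size below $1/L$. No restricted isometry or nondegeneracy condition is needed. We extend the argument to homogeneous penalties, rank constraints, and several randomly shuffled blocks.

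## 1 Introduction

Sparse regression, low-rank recovery and constrained factorization are instances of the problem

$$\min_{x=(x_1,\dots,x_N)} J(x)=H(x)+\sum_{j=1}^N F_j(x_j),\tag{1}$$

where $H$ is smooth and the $F_j$ may be nonconvex and nonsmooth. The PALM method [2] visits the blocks in turn and updates

$$x_j\leftarrow \operatorname{prox}_{\sigma_jF_j}\big(x_j-\sigma_j\nabla_jH(x)\big),\tag{2}$$

using the latest values of the other blocks. Here $\sigma_j=1/(\gamma L_j)$, where $L_j$ is a block Lipschitz constant and $\gamma>1$. Its convergence proof has three ingredients: a decrease proportional to the squared step length, a subgradient bound, and the Kurdyka–Łojasiewicz (KŁ) inequality. Extrapolation with momentum $\beta$ destroys the first ingredient, and there are three common responses.

The first is to restrict $\beta$. For nonconvex $F_j$ and constant steps, iPALM with equal inertial parameters [3] and BPL [4] require $\beta<(\gamma-1)/(2\gamma+2)$. The corresponding bound for TITAN [5] is also below $1/2$. For hard thresholding with momentum, the guarantee of [10] limits both the momentum and the restricted condition number.

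The second is to use a test that implies sufficient decrease. APGnc⁺ [6] requires the extrapolated point itself to have a good objective value, so it rejects infeasible extrapolations. The recent method of Yang [7] tests a sufficient decrease inequality directly.

The third is to compute both the extrapolated step and the plain step, and keep the better one. This idea appears in accelerated hard thresholding [9] and monotone APG [8]. Yang and Min [1] use it to handle the infeasible extrapolations caused by $\ell_0$ constraints. They state that the iterates of their method, ABPL⁺, converge for every cap $\beta_{\max}<1$.

The comparison does make the objective values converge. However, it can accept a long step in return for an arbitrarily small gain. We therefore ask: **can momentum carry the iterates forever among points of almost equal value, and which problems prevent this?**

### 1.1 Contributions

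(1) We determine the momentum thresholds of ABPL⁺ for general nonconvex $F_j$ (Theorems 3.1, 3.2 and 4.2). With one block the threshold is

$$\beta^*(\gamma)=\Big(1+\sqrt{\tfrac{\gamma+1}{\gamma-1}}\Big)^{-1}.$$

At the value $\gamma=1.5$ used in [1], this is about $0.309$. The bound in [3, 4] is $0.1$, and the cap used in [1] is $0.9999$.

(2) We show that scale invariance removes the threshold for least squares losses (Theorem 4.4). In the usual analysis of inertial methods [11], the distance to a solution is almost decreasing. We prove the opposite inequality: the distance to the vertex of a cone is almost increasing, and each step taken with momentum adds to the increase. Bounded iterates therefore cannot keep circulating.

(3) For least squares with the nonnegative $\ell_0$ constraints of [1] and any number of blocks, we prove linear convergence for every bounded momentum sequence, under cyclic or shuffled orders (Theorem 5.1). This result needs independent columns on each admissible support and excludes finitely many values of each step size. Our counterexamples show that neither the quadratic loss nor the conic constraints can simply be dropped.

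## 2 Symbol definitions and preliminaries

| Notation | Definition |
|---|---|
| $T(w)$ | possible outputs of one sweep (2) from $w$, in the current order |
| $d^k$ | $x^k-x^{k-1}$ |
| $J_k,\ J^*$ | $J(x^k)$ and $\lim_k J_k$ |
| $\eta_k$ | $\sqrt{J_k-J_{k+1}}$ |
| $\langle x,y\rangle_G,\ \lVert x\rVert_G$ | $x^\top Gy$ and the associated norm |
| $\mathcal S(n,s)$ | $\{x\in\mathbb R^n: x\ge0,\ \lVert x\rVert_0\le s\}$ |
| $C$ | a positive constant independent of $k$, which may change between lines |

**Assumption 1.**

(i) $H$ is differentiable, and $\nabla H$ is Lipschitz on bounded sets.

(ii) Each $F_j$ is proper, lower semicontinuous and bounded below.

(iii) $J$ is semialgebraic and coercive.

(iv) The step sizes $\sigma_j$ are constant. For some $\gamma>1$, at every block update performed, $\nabla_jH$ is Lipschitz in $x_j$ with constant at most $1/(\gamma\sigma_j)$.

The map $T$ is locally bounded and has a closed graph. Its fixed points are critical points of $J$. We use the following known results.

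**Proposition 2.1** ([2]). *For $w$ in a bounded subset of $\operatorname{dom}J$ and $p\in T(w)$,*

$$\|p-w\|^2\le C\big(J(w)-J(p)\big),\qquad \operatorname{dist}(0,\partial J(p))\le C\|p-w\|.$$

**Proposition 2.2.** *For every bounded set and every level $J^*$, there are $\theta\in[1/2,1)$ and $\delta>0$ such that*

$$(J(x)-J^*)^\theta\le C\operatorname{dist}(0,\partial J(x))$$

*at all points of the set with $J^*<J(x)<J^*+\delta$* [13]. *If $J$ is a quadratic plus the indicator of a finite union of polyhedra, one may take $\theta=1/2$* [14].

The last assertion is local in [14]. It becomes uniform by compactness, since such a $J$ is continuous on its closed domain.

## 3 The ABPL⁺ framework and its limitations

We use one momentum parameter for all blocks, as in the experiments of [1].

**Algorithm 1 (ABPL⁺ [1]).** Choose $x^1=x^0\in\operatorname{dom}J$, $t>1$ and $\beta_1\in[0,\beta_{\max}]$. For $k=1,2,\dots$:

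1. Set $y^k=x^k+\beta_kd^k$ and compute $\tilde x\in T(y^k)$.
2. If $J(y^k)\le J(x^k)$, accept $\tilde x$.
3. Otherwise compute $p\in T(x^k)$, and accept $\tilde x$ if $J(\tilde x)<J(p)$.
4. On acceptance, set $x^{k+1}=\tilde x$ and $\beta_{k+1}=\min(\beta_{\max},t\beta_k)$. Otherwise set $x^{k+1}=p$ and $\beta_{k+1}=\beta_k/t$.

Our counterexamples use exactly this rule. Our convergence results allow any rule with $\beta_k\in[0,\beta_{\max}]$.

Say that *the method circulates at $\beta$* if, for some problem satisfying Assumption 1 and some starting point, Algorithm 1 with $\beta_1=\beta_{\max}=\beta$ approaches a nonconstant periodic orbit.

**Theorem 3.1.** *Let $N=1$ and $\gamma>1$. The method circulates at every $\beta\in(\beta^*(\gamma),1)$. If $\beta>1/2$, then $H$ can be a convex quadratic.*

**Theorem 3.2.** *Let $N=2$, $\gamma>1$ and $\beta\in(0,1)$.*

*(i) The method circulates at $\beta$ with a quadratic $H$.*

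*(ii) If $\gamma<1+\beta$, it also circulates on a problem in which each $F_j$ is the indicator of a set $\mathcal S(n_j,s_j)$.*

The proofs are in Appendix A.

**Remark 1.** The examples of Theorem 3.1 satisfy all the assumptions of [1], so they contradict Theorems 4.1.1 and 4.3.1 there. The proof of the former builds a decrease constant from the smallest margin by which step 3 accepts. These margins can tend to zero. Theorem 3.2(ii) covers the constraint sets of [1] with its values $\gamma=1.5$ and $\beta_{\max}=0.9999$.

## 4 Convergence analysis

Assumption 1 holds from now on. Put $b_k=\beta_k$ if iteration $k$ accepts, and $b_k=0$ otherwise. Then

$$x^{k+1}\in T(x^k+b_kd^k).$$

### 4.1 Decrease of the objective function

Every iteration contains a sweep from a feasible point. If the test in step 2 succeeds, put $(w^k,p^k)=(y^k,x^{k+1})$. Otherwise put $(w^k,p^k)=(x^k,p)$. By Proposition 2.1,

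$$J_{k+1}\le J(p^k)\le J(w^k)\le J_k,\qquad \|p^k-w^k\|\le C\eta_k.\tag{3}$$

All these points are bounded, by coercivity. We also have

$$x^{k+1}=p^k\quad\text{or}\quad x^{k+1}\in[w^k,w^{k+1}].\tag{4}$$

Indeed, if step 2 fails at iteration $k$, then $w^k=x^k$, while $w^{k+1}$ is $x^{k+1}$ or $y^{k+1}$.

**Lemma 4.1.** *We have $\sum_k\eta_k<\infty$. If $\theta=1/2$, then $J_k-J^*$ and $\eta_k$ decay geometrically.*

*Proof.* Let $r_k=J_k-J^*$. We may assume that all $r_k$ are positive. Propositions 2.1 and 2.2 at $p^k$ give, for large $k$,

$$r_{k+1}^{\theta}\le C\eta_k=C\sqrt{r_k-r_{k+1}}.$$

This proves the claim for $\theta=1/2$.

In general, if $r_{k+1}\ge r_k/2$, then

$$\eta_k=\frac{r_k-r_{k+1}}{\eta_k}\le C\,\frac{r_k-r_{k+1}}{r_k^{\theta}}\le C\big(r_k^{1-\theta}-r_{k+1}^{1-\theta}\big).$$

If $r_{k+1}<r_k/2$, the same final bound follows from $\eta_k\le\sqrt{r_k}\le Cr_k^{1-\theta}$. Summing completes the proof. ∎

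### 4.2 Convergence below the thresholds

For the rest of Section 4 let $N=1$, and write $F$, $\sigma$ and $\omega=1/\gamma$.

If $H$ is quadratic with Hessian $Q$, then $G=I-\sigma Q$ is positive definite and

$$T(y)=\arg\min_x\Big\{\sigma J(x)+\tfrac12\|x-y\|_G^2\Big\}.\tag{5}$$

Comparing the minimizer $x^{k+1}$ with $x^k$ gives

$$\|d^{k+1}-b_kd^k\|_G^2\le b_k^2\|d^k\|_G^2+2\sigma\eta_k^2,\tag{6}$$

and therefore

$$\|d^{k+1}\|_G\le2b_k\|d^k\|_G+C\eta_k.\tag{7}$$

**Theorem 4.2.** *Suppose that $\beta_{\max}<\beta^*(\gamma)$, or that $H$ is quadratic and $\beta_{\max}<1/2$. Then $\sum_k\|d^k\|<\infty$, and $x^k$ converges to a critical point.*

*Proof.* In the quadratic case, sum (7) and use Lemma 4.1.

In general, compare $x^{k+1}$ with $x^k$ in the proximal subproblem at $x^k+b_kd^k$. Bounding the two linearization errors of $H$ by Assumption 1(iv) gives

$$(1-\omega)\|d^{k+1}-b_kd^k\|^2\le(1+\omega)b_k^2\|d^k\|^2+2\sigma\eta_k^2.$$

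Hence $\|d^{k+1}\|\le(\beta_{\max}/\beta^*)\|d^k\|+C\eta_k$, and we sum again. The limit is a fixed point because $T$ has a closed graph. ∎

By Theorem 3.1, neither constant can be increased. Going beyond $1/2$ requires structure in $F$.

### 4.3 A scaling identity for the iterates

Let $H(x)=\frac12\|Ax-f\|^2$, so that $Q=A^\top A$. We test the optimality in (5) against dilations, in the manner of the virial identity of mechanics.

**Lemma 4.3.** *Fix a point $c$, a set $U$ and $q\in[0,2]$. Suppose that each $x\in U\cap\operatorname{dom}F$ satisfies*

$$F(c+\tau(x-c))=\tau^qF(x)\quad\text{for all $\tau$ near $1$}.$$

*Put $\Phi_k=\frac12\|x^k-c\|_G^2$ and $D_k=\Phi_k-\Phi_{k-1}$. Whenever $p^k,p^{k+1},x^{k+1}\in U$,*

$$D_{k+1}\ge b_kD_k+\frac{b_k}{2}\|d^k\|_G^2-\varepsilon_k,\qquad \varepsilon_k=C(\eta_k+\eta_{k+1}).\tag{8}$$

*Proof.* Define

$$R(x)=\langle\nabla H(x),x-c\rangle-qH(x),\qquad V(x)=qJ(x)+R(x)\quad(x\in\operatorname{dom}F).$$

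The quadratic $R$ is convex, since its Hessian is $(2-q)Q$. For $x\in U\cap\operatorname{dom}F$, the number $V(x)$ is the derivative of $J(c+\tau(x-c))$ at $\tau=1$. Thus (5) implies

$$\sigma V(x^+)=\langle y-x^+,\,x^+-c\rangle_G\qquad\text{for }x^+\in T(y)\cap U.\tag{9}$$

We first show that

$$V(x^{k+1})\le C(\eta_k+\eta_{k+1}).\tag{10}$$

For $l=k,k+1$, (3) and (9) give $|V(p^l)|\le C\eta_l$. Since $R$ is Lipschitz on bounded sets and $|J(w^l)-J(p^l)|\le\eta_l^2$, also $|V(w^l)|\le C\eta_l$.

This proves (10) in the first case of (4). In the second case, convexity gives

$$R(x^{k+1})\le\max\{R(w^k),R(w^{k+1})\}.$$

The values of $J$ at these three points differ by at most $\eta_k^2+\eta_{k+1}^2$, so (10) follows again.

Now apply (9) with $y=x^k+b_kd^k$ and $x^+=x^{k+1}$. Using $\langle d^l,x^l-c\rangle_G=D_l+\frac12\|d^l\|_G^2$, we obtain the identity

$$D_{k+1}=b_kD_k+\frac{b_k}2\|d^k\|_G^2+\Big[b_k\langle d^k,d^{k+1}\rangle_G-\tfrac12\|d^{k+1}\|_G^2\Big]-\sigma V(x^{k+1}).$$

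By (6), the bracket is at least $-\sigma\eta_k^2$. Together with (10), this gives (8). ∎

### 4.4 Global convergence for homogeneous models

**Theorem 4.4.** *Let $H(x)=\frac12\|Ax-f\|^2$, $\sigma\|A\|^2<1$ and $\beta_{\max}<1$. Suppose that, for some $q\in[0,2]$, $F(\tau x)=\tau^qF(x)$ for all $x$ and all $\tau>0$.*

*(i) We have $\sum_k\|d^k\|^2<\infty$. The cluster points form a connected set of fixed points of $T$. In particular, the iterates cannot approach a nonconstant periodic orbit, and they converge if one cluster point is an isolated fixed point.*

*(ii) If $F$ is the indicator of a finite union of polyhedral cones, then $\|x^k-c\|\le C\rho^k$ for some critical point $c$ and some $\rho<1$.*

*(iii) If $F$ is the indicator of a cone that is a smooth manifold near some cluster point, then $\sum_k\|d^k\|<\infty$.*

*Proof.* Write $\beta=\beta_{\max}$ and $D_k^-=\max(-D_k,0)$. Whenever (8) holds,

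$$D_{k+1}^-\le\beta D_k^-+\varepsilon_k.\tag{11}$$

This is the recursion used in [11], applied here to the negative parts. By Lemma 4.1, $\sum\varepsilon_k<\infty$.

(i) Apply Lemma 4.3 with $c=0$ and $U$ the whole space. By (11), $\sum D_k^-<\infty$. Since $\Phi_k$ is bounded, it follows that $\sum|D_k|<\infty$. Then (8) gives $\sum b_k\|d^k\|_G^2<\infty$, and (7) gives $\sum\|d^k\|^2<\infty$.

A bounded sequence whose steps tend to zero has a connected cluster set. Its cluster points are fixed points because $T$ has a closed graph.

(ii) Let $c$ be a cluster point. Near $c$, a finite union of polyhedra coincides with a cone with vertex $c$. We can therefore apply Lemma 4.3 a second time, with this center, with $q=0$, and with a small ball $U$ around $c$.

By (i) and (3), the points $p^k,p^{k+1},x^{k+1}$ are within $o(1)$ of $x^k$. Hence there is $\delta_0>0$ such that (11) holds for all large $k$ with $\Phi_k\le\delta_0$. Also $D_k\to0$.

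Suppose that $\limsup\Phi_k>0$, and fix $0<\delta<\min(\delta_0,\limsup\Phi_k)$. Since $\liminf\Phi_k=0$, there are arbitrarily large indices $m\le n$ with

$$\Phi_{m-1}>\delta,\qquad \Phi_k\le\delta\quad(m\le k\le n),\qquad \Phi_n<\delta/2.$$

By (11),

$$\frac\delta2\le\sum_{k=m}^nD_k^-\le\frac{D_m^-+\sum_{k\ge m}\varepsilon_k}{1-\beta}.$$

The right side tends to zero as $m\to\infty$, which is a contradiction. Thus $x^k\to c$.

Now (11) holds for all large $k$. By Proposition 2.2 and Lemma 4.1, $\varepsilon_k$ decays geometrically, and hence so does $D_k^-$. Since $\Phi_k\to0$, we have $\Phi_k\le\sum_{l>k}D_l^-$, which proves the rate.

(iii) Let $c$ be that cluster point. Extend the orthogonal projector onto the tangent space to a smooth matrix field $\Pi$ near $c$, and put $g=\Pi\nabla H$. For $x^+\in T(y)$ near $c$, (5) gives

$$\sigma g(x^+)=\Pi(x^+)G(y-x^+).\tag{12}$$

Consider large $k$ with $x^k$ in a small fixed neighborhood of $c$. By (3) and (12), $\|g(p^l)\|$ and $\|g(w^l)\|$ are at most $C\eta_l$ for $l=k,k+1$. Using (4), with linear interpolation on the segment in its second case, we get

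$$\|g(x^{k+1})\|\le C\big(\eta_k+\eta_{k+1}+\|d^{k+1}\|^2\big).$$

Put $e=d^{k+1}-b_kd^k$ and $\Pi=\Pi(x^{k+1})$. The points $x^{k-1},x^k,x^{k+1}$ lie on the manifold, so $\|(I-\Pi)e\|\le C(\|d^k\|^2+\|d^{k+1}\|^2)$. Combining (12) with

$$\|e\|_G^2=\langle\Pi Ge,e\rangle+\langle Ge,(I-\Pi)e\rangle$$

yields

$$\|d^{k+1}\|\le\beta\|d^k\|+\delta_k,\qquad \delta_k=C\big(\eta_k+\eta_{k+1}+\|d^k\|^2+\|d^{k+1}\|^2\big).$$

The $\delta_k$ are summable by (i). From a large index $m$ with $x^m$ close to $c$, the length travelled up to the first exit from the neighborhood is at most $(\|d^m\|+\sum_{k\ge m}\delta_k)/(1-\beta)$. This is arbitrarily small. So there is no exit, and the total length is finite. ∎

## 5 Applications

### 5.1 Hard thresholding and low-rank recovery

Theorem 4.4(ii) covers the constraint $\|x\|_0\le s$, with or without nonnegativity. It also covers a bound on the number of active groups, or on the number of jumps of a signal. The solutions need not be isolated, and ties in the thresholding may be broken arbitrarily.

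Part (i) covers $\ell_q^q$ penalties with rational $q\in(0,1)$.

Part (iii) applies to the constraint $\operatorname{rank}X\le r$. Either the iterates converge with finite length, or every cluster point has rank below $r$. In the latter case each cluster point $c$ solves the unconstrained least squares problem. Indeed, if the best rank-$r$ approximation of $c-\sigma\nabla H(c)$ has rank below $r$, it equals that matrix, so $\nabla H(c)=0$.

### 5.2 Multi-block nonnegative least squares with $\ell_0$ constraints

Let $H(x)=\frac12\|Ax-f\|^2$, and let $F_j$ be the indicator of $K_j=\mathcal S(n_j,s_j)$. Assume that the columns of $A$ on the support of any feasible point are linearly independent. Then the set $Z$ of feasible points at which $\nabla H$ vanishes on the support is finite.

Call the step sizes *tie-free* if

$$-\sigma_j\,\partial_lH(c)\ne c_m$$

for all $c\in Z$, all $j$, and all coordinates $l,m$ of block $j$ with $c_m>0$. This excludes finitely many values of each $\sigma_j$.

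**Theorem 5.1.** *Let the step sizes be tie-free, and let $(\beta_k)$ be any bounded nonnegative sequence, possibly chosen adaptively. With a fixed block order, $\|x^k-c\|\le C\rho^k$ for some critical point $c$ and some $\rho<1$. With independent uniformly shuffled orders, the same holds almost surely.*

*Proof.* Put $u_j(x)=x_j-\sigma_j\nabla_jH(x)$. Call $c$ a *rest point* if, for every $j$, $c_j$ is a projection of $u_j(c)$ onto $K_j$. Rest points belong to $Z$. At a rest point these projections are unique, because the steps are tie-free. Hence a sweep in any order, started close to a rest point, ends close to it.

*Step 1: every cluster point is a rest point.* By (3), this is true for the sequences $w^k$ and $p^k$. By (4), a cluster point $\bar x$ of $x^k$ then lies on a segment between rest points $c,c'$, with $H(c)=H(c')=H(\bar x)=J^*$.

If $\bar x$ is not an endpoint, nonnegativity shows that its support contains those of $c$ and $c'$. Then $H$ is strictly convex on the segment, a contradiction.

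*Step 2: a limiting orbit.* Let $c^k$ be the rest point nearest to $x^k$, so that $\|x^k-c^k\|\to0$. For large $k$, the equality $c^k=c^{k-1}$ implies $c^{k+1}=c^k$, because $\beta_k$ is bounded.

Suppose that $x^k$ does not converge. Then $c^k\ne c^{k-1}$ for all large $k$. Moreover, $b_k$ is eventually bounded away from zero, since a small $b_k$ would also give $c^{k+1}=c^k$.

There are arbitrarily late and arbitrarily long runs of iterations whose extrapolated sweeps use one fixed order. For shuffling this holds almost surely. Label that order $1,\dots,N$. A diagonal extraction along these runs gives an infinite sequence of rest points, again written $c^k$, and numbers $b_k>0$, such that

$$c^k\ne c^{k-1},\qquad c^{k+1}\in T\big(c^k+b_k(c^k-c^{k-1})\big).$$

*Step 3: the blocks stop one at a time.* Suppose that the blocks before $j$ are constant for large $k$, which is vacuous for $j=1$. Put $u^k=u_j(c^k)$. Since $u_j$ is affine, $c_j^{k+1}$ is then a projection of $v^k=u^k+b_k(u^k-u^{k-1})$.

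The projections of $u$ onto $K_j$ are the maximizers over $K_j$ of

$$\ell(u,z)=\langle u,z\rangle-\tfrac12\|z\|^2.$$

Because $K_j$ is a cone, the maximum equals $\frac12\|z\|^2$ at each maximizer $z$. With $\varphi_k=\frac12\|c_j^k\|^2$, it follows that

$$\varphi_{k+1}\ge\ell(v^k,c_j^k)=(1+b_k)\varphi_k-b_k\,\ell(u^{k-1},c_j^k)\ge\varphi_k+b_k(\varphi_k-\varphi_{k-1}).$$

The last inequality is strict unless $c_j^k=c_j^{k-1}$, since the projection of $u^{k-1}$ is unique.

A single increase of $\varphi_k$ would force increases forever. This is impossible because $Z$ is finite. So $\varphi_k$ is eventually nonincreasing, and hence eventually constant. By strictness, $c_j^k$ is eventually constant too. Induction on $j$ contradicts $c^k\ne c^{k-1}$. Thus $x^k$ converges to a rest point $c$.

*Step 4: the rate.* For large $k$, the support of $x^k$ contains that of $c$. If $c_j$ has $s_j$ nonzero entries, the supports agree in block $j$. Otherwise $\nabla_jH(c)\ge0$. Hence $\langle\nabla H(c),x^k-c\rangle\ge0$, and

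$$J_k-J^*\ge\tfrac12\|A(x^k-c)\|^2\ge C^{-1}\|x^k-c\|^2.$$

Lemma 4.1 with $\theta=1/2$ completes the proof. ∎

The theorem includes the FISTA momentum sequence, which tends to one and defines the nonadaptive method ABPL of [1].

## 6 Conclusion

For general nonconvex problems, the comparison step of ABPL⁺ does not make the momentum independent of the step size. The sharp thresholds are $\beta^*(\gamma)$ for one block, $1/2$ for one block with a quadratic loss, and zero for two blocks. For sparse least squares the independence does hold, because the constraints are invariant under scaling.

We have not decided the cases in which $\beta_{\max}$ equals one of the positive thresholds. The matrix and tensor factorization models of [1] also remain open. Their losses are not quadratic, and Theorem 3.2(ii) shows that a convergence proof for them must use more than smoothness and the form of the constraints.

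## Appendix A: Why the comparison step can fail

All step sizes in this appendix equal $1$.

### A.1 Breaking ties in favor of extrapolation

We will construct eventually periodic sequences $x^{k+1}\in T(y^k)$, started from $x^1=x^0$, in which every proximal step has a unique output. For $k\ge2$, the points will have a common objective value and satisfy $T(x^k)=\{x^k\}$. The two candidates in step 3 of Algorithm 1 then tie. One extra variable makes the extrapolated candidate win.

Append a scalar $z$ to the first block, add $\mu z^2/2$ to $H$, and start from $z^1=z^0=1$. Fix $\lambda\in(\beta,1)$. Since $\lambda<1+\beta-\beta/\lambda<1$, we can choose $\mu\in(0,1/\gamma)$ with

$$(1-\mu)(1+\beta-\beta/\lambda)\ge\lambda.$$

For any $\beta_k\in(0,\beta]$, induction on the recursion $z^{k+1}=(1-\mu)(z^k+\beta_k(z^k-z^{k-1}))$ gives $\lambda z^{k-1}\le z^k<z^{k-1}$ for $k\ge2$. The extrapolated value of $z$ therefore lies in $(0,z^k)$, and the extrapolated candidate is strictly better than the plain one.

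The first iteration is accepted in step 2. Thus every iteration accepts, and Algorithm 1 follows the constructed sequence.

### A.2 Proof of Theorem 3.1

We use a squared distance to a regular polygon, a device taken from the heavy-ball counterexamples of Goujaud, Taylor and Dieuleveut [12].

Identify $\mathbb R^2$ with $\mathbb C$. Put $\omega=1/\gamma$, $\alpha=2\pi/n$ and $v_m=e^{im\alpha}$. For $0<r<1-\beta$, put $a=re^{i\beta\alpha/2}$, and let $P$ be the convex polygon with vertices $av_m$. Define

$$H(x)=\omega\big(\tfrac12|x|^2-\operatorname{dist}^2(x,P)\big).$$

If $\Pi_P$ is the projection onto $P$, then $\nabla H=\omega(2\Pi_P-I)$, which is $\omega$-Lipschitz. The gradient step is

$$u(x)=(1+\omega)x-2\omega\Pi_P(x).$$

Let $F$ be $0$ at the points $v_m$, a large constant $M$ at the starting point chosen below, and $+\infty$ elsewhere. At the finitely many inputs that occur, the proximal map sends $u\neq0$ to $v_m$ whenever $|\arg u-m\alpha|<\alpha/2$. By symmetry, all $J(v_m)$ are equal.

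*The cycle.* Put $y=v_0+\beta(v_0-v_{-1})=1+i\beta\alpha+O(\alpha^2)$. The normal cone of $P$ at $a$ consists of the directions within angle $\alpha/2$ of $\arg a$. As $n\to\infty$,

$$\frac{\arg(v_0-a)-\arg a}{\alpha}\to-\frac{\beta}{2(1-r)},\qquad \frac{\arg(y-a)-\arg a}{\alpha}\to\frac{\beta}{2(1-r)}.$$

Thus $\Pi_P(v_0)=\Pi_P(y)=a$ for large $n$, and

$$\frac{\arg u(v_0)}\alpha\to\frac{-\omega r\beta}{1+\omega-2\omega r},\qquad \frac{\arg u(y)}\alpha\to\frac{\beta(1+\omega-\omega r)}{1+\omega-2\omega r}.$$

At $r=1-\beta$, the first expression lies in $(-1/2,0]$. The second equals $\beta(1+\omega\beta)/(1-\omega+2\omega\beta)$, which is less than $1$. It exceeds $1/2$ exactly when

$$(1+\omega)\beta^2>(1-\omega)(1-\beta)^2,$$

that is, when $\beta>\beta^*(\gamma)$.

Choose $r$ close to $1-\beta$, and then $n$ large. We obtain $T(v_0)=\{v_0\}$ and $T(y)=\{v_1\}$. Rotation gives the whole cycle.

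*The start.* Take $x^1=((1+\beta)v_0-\epsilon v_1)/\beta$. For $\epsilon=0$, we have $\Pi_P(x^1)=a$, because both $v_0-a$ and $v_0$ lie in the normal cone at $a$. Then $u(x^1)=u(v_0)+(1+\omega)v_0/\beta$ has argument in $(-\alpha/2,\alpha/2)$. By continuity, $x^2=v_0$ for small $\epsilon>0$.

Next, $y^2=\epsilon v_1\in P$, so $u(y^2)=(1-\omega)\epsilon v_1$ and $x^3=v_1$. The sequence is now on the cycle, and Section A.1 applies.

For the quadratic case, replace $\omega$ by $0$ in this construction. The condition becomes $\beta>1/2$, and the final loss is $\mu z^2/2$. ∎

**Remark 2.** In the quadratic example, $\arg y/\alpha\to\beta$ uniformly for $\beta\in[0.6,1]$. With $\beta_2$ in the formula for $x^1$, the example therefore also works for the setting $\beta_1=0.6$, $t=1.1$, $\beta_{\max}=0.9999$ of [1].

### A.3 Proof of Theorem 3.2

Write the blocks as $\xi,\zeta\in\mathbb R^3$, updated in this order. Indices are taken modulo $3$, and the $e_l$ are the unit vectors. The cycle will be $(e_l,e_l)$, $l=0,1,2$. Put

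$$\zeta(l,\tau)=(1+\beta)e_l-\tau e_{l-1}.$$

(i) Let $\kappa=8/\beta$ and

$$H(\xi,\zeta)=\sum_m\xi_m(2\zeta_{m-1}+\kappa\zeta_{m+1}).$$

This function is linear in each block. Let each $F_j$ be the indicator of $\{e_0,e_1,e_2\}$, except that $F_1(3e_0)=M$ is large and finite. At the inputs that occur, each proximal step selects the largest coordinate.

Each $(e_l,e_l)$ is fixed and has value $0$. The sweep from $x^1=(3e_0,e_{-1})$ gives $(e_0,e_0)$.

Every later extrapolated point has, for some $l$, $\zeta=\zeta(l,\beta)$ and

$$\xi_{l+1}=0,\qquad \xi_l\le1+\beta,\qquad \xi_{l-1}\le0.\tag{13}$$

List coordinates in the order $l+1,l,l-1$. After the first gradient step they are $6-2\beta$, at most $1+3\beta$, and negative. After the second they are $0$, $\beta-1$, and negative. Both blocks move to $e_{l+1}$, and Section A.1 applies.

(ii) Constrain each block to $\mathcal S(3,1)$. Put $\kappa=(5+\beta)/\beta$ and

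$$h_m(\zeta)=\zeta_{m-1}+\kappa\zeta_{m+1}+\frac{(1-\zeta_m)\zeta_{m-1}}{1+\beta},$$

$$H(\xi,\zeta)=\sum_m\xi_mh_m(\zeta)+\Big(\sum_m\xi_m-1\Big)\chi(\zeta).$$

Here $\chi\ge0$ is a sum of compactly supported semialgebraic $C^2$ bumps. It vanishes at all $e_l$ and at $(1+\beta)e_{-1}$, and satisfies

$$\chi(\zeta(l,\tau))=\kappa\tau-3-\beta\ge2\qquad\text{for }\tau\in\{\beta,\ \beta(1+\beta)\}.$$

At $(e_l,e_l)$ the value is $0$. Each gradient step there leaves coordinate $l$ equal to $1$ and makes the others negative, so the point is fixed.

At $\zeta(l,\tau)$ we have

$$h_{l+1}=2+\beta-\kappa\tau,\qquad h_l=-\frac{\tau}{1+\beta},\qquad h_{l-1}=\kappa(1+\beta).$$

Suppose that $\xi$ satisfies (13) and that $\tau$ is one of the two values above. In the order $l+1,l,l-1$, the first gradient step has coordinates $1$, at most $2\beta-1$, and negative. So $\xi$ becomes $e_{l+1}$.

Once $\xi=e_{l+1}$, the second gradient step from $\zeta(l,\tau)$ has coordinates

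$$1,\qquad \beta-\frac1{1+\beta},\qquad -\tau-\kappa$$

for every $\tau\ge0$. So $\zeta$ also becomes $e_{l+1}$.

Start from the feasible point $x^1=((3+\beta)e_0,\ \zeta(-1,0))$. The same formulas give $x^2=(e_0,e_0)$. The next extrapolated point has $\tau=\beta(1+\beta)$, and all later ones have $\tau=\beta$. Each satisfies (13), so the sequence follows the cycle.

It remains to verify Assumption 1. The function $H$ is affine in $\xi$. Whenever $\zeta$ is updated, $H$ restricts to some $h_m$, whose Hessian has norm $1/(1+\beta)<1/\gamma$. On the feasible set, $h_m\ge0$, and so $H\ge-\max\chi$. Add a small multiple of the squared distance to a ball containing all points used above. This makes $J$ coercive and preserves the step size condition.

Finally, append the variable of Section A.1 to the first block in the shifted form $2+z$, and use the constraint $\mathcal S(4,2)$ for that block. The new coordinate always exceeds $2$ after the gradient step, so it is always retained, and the other updates are unchanged. ∎
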